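# Tight Bounds for Normalized/Clipped Private SGD under Bounded Gradient Confusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-sample normalization and clipping bias private SGD. Yang, Zhang, Chen and Liu proposed studying this bias under bounded *gradient confusion*: any two per-sample gradients have inner product at least $-\gamma$. We determine what this condition gives. With regularizer or clipping threshold $r$ in dimension $d$, every fixed point of the mean update has gradient norm at most $\gamma\sqrt d/r$, and the constant is sharp. Nevertheless, for every $\gamma>0$, the iterates can climb forever on a two-dimensional convex objective, at an arbitrarily large gradient norm. Under an additional moment bound, we prove upper and lower bounds for DP-NSGD that match up to absolute constants, and the same bounds for DP-SGD with a small threshold. For bounded variance and small $r$, the error floor scales as $\gamma^{1/3}$, whereas fixed points account for at most $\gamma^{1/2}$. The main tool turns any single tuple of gradients with an uphill update into a complete dataset on which the algorithm fails.

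## 1 Introduction

Private training minimizes an empirical risk $f(x)=\frac1N\sum_i\ell_i(x)$ while limiting the influence of each sample. DP-SGD [2] clips each gradient $g_i=\nabla\ell_i(x)$, and DP-NSGD [1] replaces it by $g_i/(r+\|g_i\|)$. Both then add Gaussian noise. Because the samples receive different weights, the mean update need not be a descent direction.

Yang et al. [1] prove a fourth-root rate for both algorithms when $r$, or the clipping threshold, is large enough relative to the gradient noise $\tau$. Their bound for DP-NSGD contains a non-vanishing term, or *floor*, of order $\tau^2/r$. Their experiments, however, succeed with $r$ as small as $10^{-4}$. They suggest controlling the gradient confusion of Sankararaman et al. [3] to obtain a finer analysis of the bias. They close by asking about stronger assumptions on the gradient distribution in general.

A natural approach is to locate the fixed points of the biased update. This is how Koloskova et al. [4] obtain the tight floor under bounded variance. Under bounded confusion, fixed points give the wrong answer.

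This paper makes three contributions.

- We prove the sharp bound $\gamma\sqrt d/r$ on the gradient norm at fixed points, using confusion alone.
- We show that any tuple of gradients with an uphill update can be sustained along an entire trajectory. This holds for every per-sample processing rule, and implies that confusion alone gives no convergence guarantee.
- We determine the privacy-utility trade-off under confusion and a moment bound, including the range $r<\tau$ left open in [1].

**Table 1.** Floors in the gradient norm. Here $m=\min\{d,N\}$. Our lower bounds assume the conditions of Theorem 3.5.

| Algorithm | Condition | Floor |
|---|---|---|
| DP-NSGD [1] | bounded noise, $r>\tau$ | $O(\tau^2/r)$ |
| DP-SGD [4] | bounded variance | $\Theta(\min\{\tau,\tau^2/r\})$ |
| DP-NSGD (this paper) | bounded noise, confusion, $r\ge\tau$ | $\Theta(\min\{\tau^2,\tau\sqrt\gamma,\gamma\sqrt m\}/r)$ |
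| DP-(N)SGD (this paper) | bounded noise, confusion, $r^2\le\gamma\le r\tau$ | $\Theta((\gamma\tau/r)^{1/2})$ |
| DP-(N)SGD (this paper) | bounded variance, confusion, $r^2\le\gamma\le r\tau$ | $\Theta((\gamma\tau^2/r)^{1/3})$ |

Section 2 gives the setup, Section 3 the results, and Section 4 their limits. Complete proofs are in the appendices.

## 2 Problem Setup

### 2.1 Notations

The letters $c,C$ denote positive absolute constants, which $\lesssim$ and $\asymp$ hide. We write $\psi(g)=h(\|g\|)g$, where

$$h(t)=\frac1{r+t}\quad\text{(normalization)},\qquad h(t)=\frac1{\max\{r,t\}}\quad\text{(clipping)}.$$

A *configuration* is a tuple $(g_1,\dots,g_N)$ of vectors in $\mathbb R^d$, and $\mathsf E$ denotes the average over its index. We put

$$\mu=\mathsf Eg,\qquad s=\|\mu\|,\qquad \mathfrak A=\langle\mu,\mathsf E\psi(g)\rangle .$$

Thus $\mathfrak A$ is the first-order descent term of [1], without the learning rate.

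### 2.2 Assumptions on Smoothness, Confusion and Variance

**Assumption 2.1.** The objective $f$ is $L$-smooth and $f(x_0)-\inf f\le D$. We write $G=\sqrt{LD}$, so that $\|\nabla f(x_0)\|\le\sqrt2G$.

**Assumption 2.2.** At every point, $\langle g_i,g_j\rangle\ge-\gamma$ for all $i,j$, where $\gamma\ge0$.

**Assumption 2.3.** At every point, $(\mathsf E\|g-\mu\|^q)^{1/q}\le\tau$, where $\tau>0$ and $q\in[2,\infty]$.

We call the left side of the last inequality the *noise* of the configuration. The case $q=2$ is bounded variance. For $q=\infty$, Assumptions 2.1 and 2.3 are those of [1] with $L_1=\tau_1=0$.

### 2.3 More Related Works

**Bias of private SGD.** Chen et al. [5] give examples of clipping bias and analyze symmetric noise. Bu et al. [6] use symmetry for normalization. Xia et al. [7] change the weights to reduce the floor of [1], and Khah et al. [8] give high-probability bounds at arbitrary clipping levels. The closest work is [4], which does not assume bounded confusion. Song et al. [9] observe that a clipped gradient field need not be conservative. The exponent $(q-1)/(2q-1)$ below appears in the upper bounds of Das et al. [10] for tuned DP-SGD.

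**Techniques.** Realizing prescribed gradients through small, rapid oscillations is a classical idea in the calculus of variations [11]. We implement it with the standard folding map of the affine symmetric group [12, Chapter 4], and prove the properties we need. Lemma A.1 rests on two familiar facts: positivity of a graph Laplacian and the trace-rank inequality.

## 3 Normalized/Clipped Stochastic Gradient Descent under Gradient Confusion

### 3.1 Algorithms and Their Privacy Noise

Both algorithms draw a uniform mini-batch $\mathcal S_k$ of size $B$ and update

$$x_{k+1}=x_k-\eta\Big(\frac1B\sum_{i\in\mathcal S_k}\psi(\nabla\ell_i(x_k))+z_k\Big),\qquad z_k\sim\mathcal N(0,\sigma^2I_d),$$

for $0\le k<T$. For DP-SGD, we have absorbed a factor $r$ into $\eta$. Privacy enters through

$$\varphi=\sigma\sqrt{d/T}.$$

Under the usual calibration [1, 2], $\varphi$ is independent of $T$ and proportional to $\sqrt{d\log(1/\delta)}/(N\epsilon)$. The fourth-root rate of [1] is $\sqrt\varphi$. Our statements are in terms of $\varphi$, so they do not depend on the privacy accountant.

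### 3.2 Fixed Points and Trajectories

**Theorem 3.1.** Under Assumption 2.2, every point $x$ with $\mathsf E\psi(g)=0$ satisfies

$$\|\nabla f(x)\|\le\gamma\sqrt m/r.$$

For all $d,\gamma,r$, the value $\gamma\sqrt d/r$ is approached as $N\to\infty$. If Assumption 2.3 also holds, then $\|\nabla f(x)\|\le\sqrt{3\gamma\tau/r}$.

The algorithm need not reach a fixed point, however. The next theorem holds for any map $\psi:\mathbb R^d\to\mathbb R^d$.

**Theorem 3.2.** Let $v$ be a configuration with $\mathfrak A<0$ and $s\le G/2$, and let $\zeta>0$. There are $N$ nonnegative, piecewise smooth losses whose average is convex and satisfies Assumption 2.1, such that:

1. At every point, the per-sample gradients are within $\zeta$ of a permutation of $\lambda v$, for some $\lambda\in[0,1]$.
2. The noiseless full-batch iteration, with any positive learning rates $\eta_k$, satisfies
$$\|\nabla f(x_k)\|=s,\qquad f(x_k)=f(x_0)+|\mathfrak A|\sum_{j<k}\eta_j\qquad\text{for all }k.$$

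At a kink, we use the gradients from an adjacent smooth piece.

Consider any pointwise assumption on the gradients that survives permutation, shrinking and sufficiently small perturbations. If it permits $\mathfrak A<0$ at gradient norm $s$, then by Theorem 3.2 no analysis can establish a floor below $s$. For confusion this has the following consequence.

**Corollary 3.3.** For all $\gamma,r,L,s_0>0$, there are nonnegative, individually $L$-smooth $C^\infty$ losses on $\mathbb R^2$, with convex average and confusion at most $\gamma$, with the following property. For every constant learning rate, noiseless full-batch normalization or clipping has $\|\nabla f(x_k)\|\ge s_0$ for all $k$, and $f(x_k)\to\infty$.

For a toy example, let half of the gradients be $(0,-r)$ and a twelfth be $(0,8r)$. Their contribution to $\mathfrak A$ is at most $-r/36$. Let a small fraction $p$ equal $(s_0/p,0)$, and let the rest vanish. The rare gradients make $s\ge s_0$, add no confusion, and contribute at most $ps_0$ to $\mathfrak A$. For small $p$, the bias in the second coordinate therefore outweighs all progress in the first.

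### 3.3 Tight Convergence Rates of DP-NSGD and DP-SGD

Put $\bar\tau=\min\{\tau,r\}$ and $\theta=(q-1)/(2q-1)$, with $\theta=1/2$ for $q=\infty$. Define

$$P=\frac{\min\{\tau\bar\tau^3,\ \gamma\bar\tau^2,\ m\gamma^2\}}{r^3},\qquad \mathcal R(b)=b+\sqrt{rb}+\tau^{1-\theta}b^\theta,$$

$$\mathcal E=\min\{G,\ \mathcal R(G\varphi+P)\}.$$

The function $\mathcal R$ is increasing and concave, with $\mathcal R(0)=0$.

**Theorem 3.4.** Suppose Assumptions 2.1–2.3 hold and $d\sigma^2\ge1$. Take $\eta=\sqrt{D/(LTd\sigma^2)}$. For both algorithms and all $r,B$,

$$\mathbb E\min_{k<T}\|\nabla f(x_k)\|\le C\mathcal E.$$

**Theorem 3.5.** Suppose $\min\{d,Bd\sigma^2\}\ge C\log(2T)$ and $N\varphi\ge\tau/G$. Consider DP-NSGD with any $r>0$, or DP-SGD with $r\le\tau/64$. For every $\eta>0$, there are $N$ nonnegative $C^1$ losses, with convex average and satisfying Assumptions 2.1–2.3, such that

$$\Pr\Big[\min_{k<T}\|\nabla f(x_k)\|\ge c\mathcal E\Big]\ge\frac34.$$

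Since $d\sigma^2=T\varphi^2$, the conditions on $\sigma$ ask for sufficiently many iterations, as in [1]. Under the usual calibration, the condition on $N\varphi$ holds whenever $\tau\lesssim G\sqrt{d\log(1/\delta)}/\epsilon$.

*Proof sketch.* The upper bound follows from the pointwise inequality $s\lesssim\mathcal R(\mathfrak A+CP)$ in Lemma A.2. For the lower bound, we build a configuration with $\mathfrak A\le-cP$. In an orthogonal direction we add gradients that raise $s$ to order $\mathcal R(P)$ while keeping $\mathfrak A$ negative. The construction of Theorem 3.2 then defeats small learning rates. For large learning rates, the privacy noise keeps the iterates away from the center of a radial objective.

### 3.4 On the Biases from Normalization and Clipping

**How far the floor improves.** In the setting of [1], confusion replaces $\tau^2/r$ by $\min\{\tau^2,\tau\sqrt\gamma,\gamma\sqrt m\}/r$, and by nothing smaller. Even at $\gamma=0$, the term $\sqrt{G\tau\varphi}$ remains.

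**When $r$ is easy to tune.** For $r\le\tau$, the error is within a constant of its zero-confusion value whenever $r\ge\gamma/(G\varphi)$. Small confusion thus gives a wide range of equally good regularizers, consistent with the experiments in [1]. The same range works for clipping once the learning rate is rescaled.

**What fixed points miss.** Take $q=2$ and $r^2\le\gamma\le r\tau$, and write $\omega=\gamma/(r\tau)$. The worst-case floor is of order $\tau\omega^{1/3}$. Every fixed point, in every dimension, has gradient norm at most $\tau\sqrt{3\omega}$.

## 4 Concluding Remarks

Bounded confusion controls the fixed points of normalization and clipping, but controlling their trajectories requires a further assumption. With a moment bound, it determines the worst-case error up to constants.

Theorem 3.5 concerns these two algorithms with a constant learning rate, as analyzed in [1]. It is not a lower bound for all private algorithms, and its dataset may depend on the hyperparameters. The individual losses in the uphill construction are non-convex. We leave open the optimal floor when every loss is convex.

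## Appendix A. Prerequisite Lemmas

**Lemma A.1.** Let $g$ have confusion at most $\gamma$, and let $\mathsf E$ be any weighted average over its index. For all real $u_i$,

$$\|\mathsf Eug\|^2\le\langle\mathsf Eu^2g,\mathsf Eg\rangle+\gamma\operatorname{Var}(u).\tag{1}$$

If $0\le u_i\le1$, then also

$$\|\mathsf Eug\|^2\le\|\mathsf Eg\|^2+3\gamma\,\mathsf Eu^2,\tag{2}$$

$$(\mathsf Eu\|g\|)^2/m\le\|\mathsf Eug\|^2+2\gamma\,\mathsf Eu^2.\tag{3}$$

*Proof.* Let $i,j$ be independent indices and $\Gamma_{ij}=\langle g_i,g_j\rangle+\gamma\ge0$. Expanding $\mathsf E(u_i-u_j)^2\Gamma_{ij}\ge0$ gives (1).

Since $\mathsf Eu_i^2u_j^2\Gamma_{ij}\le\mathsf Eu_iu_j\Gamma_{ij}$, we have $\|\mathsf Eu^2g\|^2\le\|\mathsf Eug\|^2+\gamma\mathsf Eu^2$. Apply $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ in (1) and rearrange to get (2).

The matrix $S=\mathsf E[u\,gg^\top/\|g\|]$, with zero vectors omitted, has rank at most $m$ and trace $\mathsf Eu\|g\|$. Therefore

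$$(\operatorname{tr}S)^2/m\le\|S\|_F^2\le\mathsf Eu_iu_j|\langle g_i,g_j\rangle|\le\mathsf Eu_iu_j(\langle g_i,g_j\rangle+2\gamma),$$

which gives (3). ∎

**Lemma A.2.** Every configuration with confusion at most $\gamma$ and noise at most $\tau$ satisfies $\mathfrak A+145P\ge0$ and

$$s\le C\,\mathcal R(\mathfrak A+145P).$$

*Proof.* By scaling, assume $r=1$. The case $s=0$ is trivial. Since $1/h$ is 1-Lipschitz and $\|\psi\|\le1$, we have $\|\psi(g)-\psi(\mu)\|\le2h(s)\|g-\mu\|$. Hence

$$\mathfrak A\ge h(s)\,s\,(s-2\tau).\tag{4}$$

If $s\ge4\tau$, this gives $\mathfrak A\ge s^2/(2+2s)$, which suffices.

Suppose $s<4\tau$. Write $h_i=h(\|g_i\|)$ and set

$$t_i=1-h_i,\qquad V=\mathsf Et^2,\qquad \tilde g_i=\sqrt{h_i}\,g_i,\qquad W=\|\mathsf E\tilde g\|^2.$$

Both rules satisfy $0\le t_i\le\|\psi(g_i)\|\le\min\{1,\|g_i\|\}$. Since $\mathsf E\|g\|^2\le17\tau^2$, we get $V\le17\bar\tau^2$. The configuration $\tilde g$ also has confusion at most $\gamma$.

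Apply (1) to $g$ with $u=\sqrt h$. Then apply (2) and (3) to $\tilde g$ with $u=t\sqrt h$. This gives

$$W\le\mathfrak A+\gamma V,\qquad V^2/m\le W+5\gamma V.\tag{5}$$

Let $M=5\tau(10\tau/s)^{1/(q-1)}$. Because $(\mathsf E\|g\|^q)^{1/q}\le5\tau$, we have $\mathsf E\|g\|\mathbf 1_{\|g\|>M}\le s/2$. Now take

$$u=\frac{(h^{-1/2}-1)\mathbf 1_{\|g\|\le M}}{\sqrt{1+M}}\in[0,t].$$

Then

$$\mu=\mathsf E\tilde g+\sqrt{1+M}\,\mathsf Eu\tilde g+\mathsf E(1-\sqrt h)g\,\mathbf 1_{\|g\|>M},$$

so (2) gives $s^2/(16(1+M))\le W+3\gamma V$. Together with (5),

$$\mathfrak A\ge\frac{s^2}{32(1+M)}+\frac{V^2}{2m}-5\gamma V\ge\frac{s^2}{32(1+M)}-\min\{85\gamma\bar\tau^2,\ 13m\gamma^2\}.$$

Without using confusion, we also have

$$\mathfrak A=s^2-\langle\mu,\mathsf Etg\rangle\ge s^2-17s\tau^2\ge s^2/2-145\tau^4,\qquad \mathfrak A\ge-s\ge s-8\tau.$$

As $M\ge s$ and $\min\{\tau^4,\tau\}=\tau\bar\tau^3$, these three bounds yield

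$$\mathfrak A+145P\ge\frac{s^2}{32(1+M)}\ge c\min\{s^2,\ \tau(s/\tau)^{1/\theta}\}.$$

Solving for $s$ finishes the proof. ∎

**Lemma A.3 (Realizing a configuration).** Let $v$ have mean $\mu$ with $s\le G/2$, and let $\zeta>0$. Put $x_0=0$ and $y(x)=\langle\mu,x\rangle$. There are nonnegative continuous losses, smooth outside a locally finite union $\mathcal H$ of hyperplanes with $0\notin\mathcal H$, such that:

1. Their average is convex and satisfies Assumption 2.1.
2. Their gradients are everywhere within $\zeta$ of a permutation of $\lambda v$, for some $\lambda\in[0,1]$.
3. On $\{y\ge-D/2\}$, their gradients are exactly a permutation of $v$.

*Proof.* The idea is to sort the functions $\langle v_i,x\rangle$ modulo a small period $\kappa>0$. For $a\in\mathbb R^N$, define

$$n_a(t)=\sum_i\lfloor(t-a_i)/\kappa\rfloor,\qquad U_j(a)=\min\{t:n_a(t)\ge j-N\},\quad 1\le j\le N.$$

Each $U_j$ is monotone in $a$ and commutes with adding a constant to all coordinates, so it is Lipschitz.

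Suppose the $a_i$ are distinct modulo $\kappa$. Then $U_1<\dots<U_N<U_1+\kappa$ are consecutive jumps of $n_a$, one from each progression $a_i+\kappa\mathbb Z$. Thus $U_j=a_{\pi(j)}+\kappa l_j$ for a locally constant permutation $\pi$ and locally constant integers

$$l_j=\lfloor(U_N-a_{\pi(j)})/\kappa\rfloor.$$

These integers sum to $n_a(U_N)=0$. Hence $\sum_jU_j=\sum_ia_i$, and by continuity this holds for all $a$.

Choose offsets $o_i$ with sum zero whose differences $o_i-o_j$, $i\ne j$, are distinct and nonzero modulo $\kappa$. Put $a_i(x)=\langle v_i,x\rangle+o_i$ and $y_j(x)=U_j(a(x))$. Let $\mathcal H$ be the set where two of the $a_i(x)$ agree modulo $\kappa$. The $y_j$ average to $y$ and satisfy $|y_j-y|\le\kappa$. Outside $\mathcal H$, their gradients are a permutation of $v$.

Choose a smooth convex $F$ with $F=0$ on $(-\infty,-D]$, $F'=1$ on $[-D/2,\infty)$, and $F''\le4/D$. Define

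$$\ell_j=F(y)+F'(y)(y_j-y)+\kappa\ \ge0.$$

The average is $F(y)+\kappa$. It is convex, has smoothness at most $4s^2/D\le L$, and has initial gap at most $D$. Finally,

$$\nabla\ell_j=F'(y)\nabla y_j+F''(y)(y_j-y)\mu.$$

The last term has norm at most $4\kappa s/D$, and vanishes when $y\ge-D/2$. Take $\kappa$ small. ∎

**Remark A.4 (Smoothing).** Convolve each $y_j$ with the same symmetric, compactly supported mollifier. The losses become $C^\infty$, their average is unchanged, and they change only near $\mathcal H$. The tuple $(\nabla y_j)_j$ becomes a convex combination of permutations of $v$. Its confusion does not increase, by bilinearity, and neither does its noise, by convexity. So if $v$ satisfies Assumption 2.2 or 2.3 strictly, the smoothed dataset satisfies it for small $\kappa$.

## Appendix B. Proofs for Fixed Points and Trajectories

*Proof of Theorem 3.1.* Use weights $\pi_i\propto h(\|g_i\|)$, so that $\mathsf E_\pi g=0$. By (1),

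$$\|\mathsf E_\pi ug\|^2\le\gamma\operatorname{Var}_\pi(u)\quad\text{for every }u.$$

Taking $u=\langle g,e\rangle$ for a unit vector $e$ gives $\mathsf E_\pi\langle g,e\rangle^2\le\gamma$. Hence $\mathsf E_\pi\|g\|^2\le m\gamma$. Since $\mu=\mathsf E_\pi[g/h]/\mathsf E_\pi[1/h]$, taking $u=1/h$ gives

$$s^2\le\gamma\,\frac{\operatorname{Var}_\pi(1/h)}{(\mathsf E_\pi[1/h])^2}=\gamma\,(\mathsf Eh\cdot\mathsf Eh^{-1}-1).$$

We have $r\le1/h\le r+\|g\|$. The middle expression is therefore at most $m\gamma^2/r^2$, and the right one is at most $\gamma\mathsf E\|g\|/r$. Under Assumption 2.3, (4) gives $s\le2\tau$, so $\mathsf E\|g\|\le3\tau$.

For sharpness, fix $0<\gamma'<\gamma$ and put $a=\gamma'N/r$. Take $ae_1,\dots,ae_d$ together with $N-d$ copies of $-\beta\sum_le_l/\sqrt d$, where

$$(N-d)\,\beta h(\beta)=\sqrt d\,a h(a).$$

Then $\mathsf E\psi(g)=0$. As $N\to\infty$, we have $\beta\sim r\sqrt d/N$. The confusion $a\beta/\sqrt d$ tends to $\gamma'$, and $s\to\gamma'\sqrt d/r$. Lemma A.3, with $D$ large, and Remark A.4 turn this configuration into a dataset. ∎

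*Proof of Theorem 3.2.* Use Lemma A.3. While $y(x_k)\ge-D/2$, the iteration gives $y(x_{k+1})=y(x_k)+\eta_k|\mathfrak A|$. So it never leaves this half-space, on which $f-y$ is constant. ∎

We now define the two configurations used in the remaining lower bounds.

**Spikes.** A *spike* has a fraction $p$ of its vectors equal to $(s/p)e_d$, and the rest equal to zero. Its confusion is zero, and

$$\mathfrak A=s^2h(s/p)\le\min\{s^2/r,\ sp\}.\tag{6}$$

Its noise is at most $2sp^{1/q-1}$, and is zero if $p=1$. Both the noise and $\mathfrak A/s$ are nondecreasing in $s$.

**Uphill configurations.** Take $n$ copies of each of $ae_1,\dots,ae_K$, where $K<d$ and $p=Kn/N\le1/12$. Add $\lfloor N/2\rfloor$ copies of $-(\beta/K)\sum_{l\le K}e_l$, and fill up with zeros. Put $w=\lfloor N/2\rfloor/N\ge1/3$. The confusion is $a\beta/K$, and

$$\mathfrak A=\frac1K\,(pa-w\beta)\big(pa\,h(a)-w\beta\,h(\beta/\sqrt K)\big).$$

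If $a\ge8r$, choose $w\beta=4pr$, so that $\beta\le r$. For both rules the first bracket is at least $pa/2$ and the second is at most $-p$. Thus

$$\mathfrak A\le-\frac{p^2a}{2K},\qquad\text{confusion}\le\frac{12par}K.\tag{7}$$

For normalization with $a<8r$, choose $w\beta=pa(r+a/2)/(r+a)$, so that $\beta\le3pa\le a/4$. The first bracket equals $pa^2/(2(r+a))$ and the second is at most $-pa^2/(4(r+a)^2)$. Thus

$$\mathfrak A\le-\frac{p^2a^4}{8K(r+a)^3},\qquad\text{confusion}\le\frac{3pa^2}K.\tag{8}$$

In both cases all vectors have norm at most $a$.

A spike with at most $N/4$ nonzero vectors can be placed on the zero entries of an uphill configuration. The two parts are orthogonal, so their values of $\mathfrak A$ add, their values of $s^2$ add, and the confusion is unchanged.

*Proof of Corollary 3.3.* Use (7) with $K=1$, $a=8r$, and $p$ small enough that the confusion is at most $\gamma/2$. Add a spike with mean norm $s_0$. By (6), the total $\mathfrak A$ is negative if the spike's fraction is small enough. We may replicate this configuration to make $N$ as large as we wish. Apply Lemma A.3 with $D$ large, and then Remark A.4.

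The configuration has four distinct vectors. Each of the six pairs contributes a periodic family of parallel lines to $\mathcal H$. By the choice of offsets, each line in a family corresponds to a single pair of indices. A ball of sufficiently small fixed radius meets at most one line per family, so at most 12 indices take part in ties there. Every other $a_i$ agrees, up to a constant, with a single $y_j$ throughout the ball.

Smoothing at this radius therefore changes at most 12 gradients at any point of $\{y\ge-D/2\}$. It changes $\mathfrak A$ there by at most $24s/N$. For large $N$, $\mathfrak A$ stays uniformly negative, and the proof of Theorem 3.2 applies.

The smoothed losses have bounded Hessians. Replacing $\ell_j(x)$ by $\Lambda\ell_j(x/\Lambda)$ for large $\Lambda$ makes each of them $L$-smooth and preserves the gradient configurations. ∎

## Appendix C. Proofs for the Convergence Rates

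### C.1 Upper Bound

*Proof of Theorem 3.4.* Let $\mathfrak A_k$ be the descent term at $x_k$. Smoothness, $\|\psi\|\le1$ and $d\sigma^2\ge1$ give

$$\mathbb E[f(x_{k+1})\mid x_k]\le f(x_k)-\eta\mathfrak A_k+L\eta^2d\sigma^2.$$

Summing yields $\frac1T\sum_k\mathbb E\mathfrak A_k\le2G\varphi$. By Lemma A.2 and Jensen's inequality,

$$\frac1T\sum_k\mathbb E\|\nabla f(x_k)\|\le C\,\mathcal R(2G\varphi+145P).$$

Combine this with $\|\nabla f(x_0)\|\le\sqrt2G$. ∎

### C.2 Extremal Configurations

**Lemma C.1.** For $b\ge\tau/N$, there is a spike with $\mathfrak A\le b$, noise at most $\tau/4$, and $s\ge c\mathcal R(b)$. If also $N\ge8$, $b\le\tau$ and $rb\le\tau^2$, it can be chosen with at most $N/4$ nonzero vectors.

*Proof.* By (6) and the noise bound following it, each of these choices has $\mathfrak A\le b$ and noise at most $\tau/4$.

- (a) Take $p=1$ and $s=\max\{b,\sqrt{rb}\}$.
- (b) If $b\le\tau$, put $\omega=(b/\tau)^{1-\theta}\ge1/N$. Take $p=\lceil N\omega/8\rceil/N\in[\omega/8,9\omega/8]$ and $s=\tau^{1-\theta}b^\theta/64$. The noise bound uses $(1-\theta)(1-1/q)=\theta$.
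- (c) If $rb\le\tau^2$, take $p=\lceil N/8\rceil/N$ and $s=\sqrt{rb}/64$.

For the first claim, use (a) if $b>\tau$, and otherwise the better of (a) and (b). For the second, use the better of (b) and (c). ∎

**Lemma C.2.** Suppose $d\ge12$ and $P\ge12\tau/N$. For clipping, suppose also that $r\le\tau/64$. There is an uphill configuration with $a\le\tau/8$, confusion at most $\gamma/2$, and $\mathfrak A\le-2c_1P$, where $c_1\in(0,1]$ is absolute.

*Proof.* Since $P\le\tau$, we have $N\ge12$.

For normalization, take

$$K=\min\{\lceil\bar\tau^2/\gamma\rceil,\lfloor m/12\rfloor\},\qquad n=\lfloor N/(12K)\rfloor,$$

so that $p\ge1/24$. Choose $a$ so that

$$a\min\{a,r\}=Q:=\min\{\tau\bar\tau,K\gamma\}/64.$$

Then $a\le\tau/8$. By (7) and (8), the confusion is at most $2Q/K\le\gamma/2$, and

$$-\mathfrak A\gtrsim\frac Q{Kr}\min\{1,Q/r^2\}.$$

If $\gamma\ge\bar\tau^2$, then $K=1$ and $Q\ge\bar\tau^2/64$. This gives $-\mathfrak A\gtrsim\min\{\tau\bar\tau,\gamma\}\bar\tau^2/r^3\ge P$. Otherwise $K\gamma/128\le Q\le r^2$, which gives $-\mathfrak A\gtrsim K\gamma^2/r^3\gtrsim P$.

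For clipping with $\gamma\ge64r^2$, take $K=1$, $n=\lfloor N/12\rfloor$ and $a=\min\{\tau,\gamma/r\}/8\ge8r$. The claim follows from (7).

For clipping with $\gamma<64r^2$, take

$$a=8r,\qquad n=\lfloor N\gamma/(768r^2)\rfloor,\qquad K=\min\{d-1,\lfloor N/(12n)\rfloor\}.$$

Here $n\ge1$ because $\gamma/r\ge P\ge768r/N$, and $K\ge1$ because $n\le N/12$. By (7), the confusion is at most $\gamma/8$, and

$$-\mathfrak A\ge4rK(n/N)^2\gtrsim\min\{d,r^2/\gamma\}\,\gamma^2/r^3\ge P.\qquad∎$$

### C.3 Controlling the Noise

Assume the conditions of Theorem 3.5, and put $\Xi=\eta^2d\sigma^2$. Let $\nu_k$ and $\hat\nu_k$ be the full and mini-batch averages of the processed gradients at $x_k$. For unit vectors $\mathbf n_k$ determined by the past, put

$$\xi_k=\eta\langle\mathbf n_k,\hat\nu_k-\nu_k+z_k\rangle.$$

The centered mean of $B$ draws without replacement from numbers in $[-1,1]$ is sub-Gaussian with variance proxy $1/B$ [13]. So $\xi_k$ is conditionally sub-Gaussian with proxy $\eta^2(\sigma^2+1/B)\le2\Xi/(C\log 2T)$.

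A union bound, together with the lower tail bound for $\chi^2_{d-1}$, shows that with probability at least $0.9$,

$$\Big|\sum_{k=j}^{l-1}\xi_k\Big|\le\frac{\sqrt{(l-j)\Xi}}{10}\ \ (0\le j<l\le T),\qquad \eta^2\|z_k^\perp\|^2\ge\frac\Xi2\ \ (k<T).\tag{9}$$

Here $z_k^\perp$ is the component of $z_k$ orthogonal to $\mathbf n_k$.

**Lemma C.3.** Consider a spike with $0<s\le G/10$ and noise at most $\tau$. Suppose

$$\mathfrak A\le\max\{L\eta d\sigma^2/20,\ G\varphi/10\}.$$

Then there is a dataset of nonnegative convex $C^1$ losses, satisfying Assumptions 2.1–2.3 with zero confusion, on which all iterates have gradient norm $s$ with probability at least $0.9$.

*Proof.* Let $\rho=s/L$, and choose $x^*$ at distance $R_0=D/s\ge100\rho$ from $x_0$. Set

$$f(x)=\int_0^{\|x-x^*\|}\min\{Lt,s\}\,dt.$$

Let a fraction $p$ of the losses equal $f/p$ and the rest equal zero. The assumptions hold, since every gradient configuration is a rotated and shrunken copy of the spike.

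Put $R_k=\|x_k-x^*\|$ and $\mathbf n_k=(x_k-x^*)/R_k$, and work on the event (9). We must show that $R_k\ge\rho$ for all $k$. Since $\|\nu_k\|\le\mathfrak A/s$,

$$R_{k+1}\ge\alpha_k:=\langle\mathbf n_k,x_{k+1}-x^*\rangle\ge R_k-\eta\mathfrak A/s-\xi_k.\tag{10}$$

Moreover, $\hat\nu_k$ is radial, so $R_{k+1}^2\ge\alpha_k^2+\Xi/2$. Consequently $R_{k+1}\ge\alpha_k+\Xi/(8\rho)$ whenever $R_{k+1}<2\rho$.

*Case 1: $\mathfrak A\le L\eta d\sigma^2/20$.* This says that $\eta\mathfrak A/s\le\Xi/(20\rho)$. Suppose $R_l<\rho$, and let $j<l$ be the last earlier time with $R_j\ge2\rho$. Summing from $j$ to $l-1$ gives

$$\rho+\frac{3(l-j)\Xi}{40\rho}<\frac{\sqrt{(l-j)\Xi}}{10}.$$

This contradicts the arithmetic-geometric mean inequality.

*Case 2: $L\eta d\sigma^2/20<\mathfrak A\le G\varphi/10$.* Since $d\sigma^2=T\varphi^2$, we have $\sqrt{T\Xi}=\eta T\varphi<2G/L$. Hence $\eta T\mathfrak A/s\le R_0/5$ and $\sqrt{T\Xi}/10\le R_0/50$. Summing (10) gives $R_k\ge R_0/2>\rho$. ∎

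### C.4 Final Procedures in Proof

*Proof of Theorem 3.5.* The quantity $P$ is continuous and nondecreasing in $\gamma$, and vanishes at $\gamma=0$. Decrease $\gamma$ if necessary so that $\mathcal R(P)\le c_0G$, for a small absolute constant $c_0$. This only strengthens Assumption 2.2, and changes $\mathcal E$ by at most a constant factor. Put $C_1=12/c_1$.

*Case 1: $P\le C_1G\varphi$.* Take the spike of Lemma C.1 with $b=G\varphi\ge\tau/N$, and reduce its mean norm $s$ to $\min\{s,G\}/10$. Then $\mathfrak A\le G\varphi/10$ and the new mean norm is at least $c\mathcal E$. Apply Lemma C.3.

In the remaining cases $P>C_1G\varphi$. Put $b=c_1P$. Then $N\ge12$, $\tau/N\le b\le\tau$, $rb\le\tau^2$ and $\mathcal R(b)\gtrsim\mathcal E$.

*Case 2: $L\eta d\sigma^2\ge20b$.* Take the spike of Lemma C.1 for this $b$, reduce its mean norm to $\min\{s,G/10\}$, and apply Lemma C.3.

*Case 3: $L\eta d\sigma^2<20b$.* Combine the uphill configuration of Lemma C.2 with the spike from the second part of Lemma C.1. The result satisfies

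$$\mathfrak A\le-b,\qquad s\gtrsim\mathcal R(b),\qquad\text{confusion}\le\gamma/2,\qquad\text{noise}\le2a+\tau/4\le\tau/2.$$

By Lemma A.2 and the choice of $c_0$, we also have $s\le G/10$.

Run the algorithm on the dataset of Lemma A.3, and take $\mathbf n_k=\mu/s$. On the event (9), induction on $k$ gives

$$y(x_k)\ge k\eta b-\frac s{10}\sqrt{k\Xi}\ge-\frac{s^2\Xi}{400\eta b}\ge-\frac{s^2}{20L}\ge-\frac D2 .$$

So every iterate has gradient norm $s\gtrsim\mathcal E$.

Finally, smooth the dataset as in Remark A.4. The set $\mathcal H$ is closed, has measure zero and avoids $x_0$, while all later iterates have densities. For a sufficiently small smoothing radius, the original and smoothed runs therefore coincide with probability at least $0.9$. The smoothed dataset satisfies all three assumptions, and the lower bound holds on it with probability at least $0.8$. ∎
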